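# Exact Approximation Thresholds for Hybrid Factored MDPs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid approximate linear programming (HALP) bounds the optimal value function of a factored Markov decision process from above. Its expected error is at most $2\varepsilon/(1-\gamma)$, where $\gamma$ is the discount factor and $\varepsilon$ is the best max-norm error of the basis functions. We determine how far any polynomial-time algorithm can improve on this guarantee. Our setting has factored actions, a cost network of bounded treewidth, Lipschitz terms, bounded weights, and an arbitrarily small additive tolerance. Unless $\mathrm{NP}=\mathrm{RP}$, for every fixed rational $\gamma\in(0,1)$ the best achievable multiple of $\varepsilon$ is exactly $2/(1-\gamma)$ for a linear upper bound on the value function, $2\gamma/[(1-\gamma)(2-\gamma)]$ for the value of a state, and $2\gamma/(1-\gamma)^2$ for the loss of a policy. We also find the complete tradeoff between overestimating and underestimating a value. The lower bounds hold at treewidth one, with beta transitions and univariate piecewise linear basis functions.

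## 1. Introduction

The optimal value function of a large Markov decision process (MDP) is commonly replaced by a weighted sum of basis functions. Two kinds of error result. The basis may be unable to express the value function, and the solver may be unable to find the best weights. The first error is chosen by the designer of the basis. This paper asks how much of the second is unavoidable.

Kveton, Hauskrecht, and Guestrin (2006) developed hybrid approximate linear programming (HALP) for factored MDPs with discrete and continuous variables. They proved that it magnifies the error of the basis by at most $2/(1-\gamma)$. They also showed that its discretized constraints can be satisfied in polynomial time when a certain cost network has bounded treewidth, even if there are exponentially many actions. Together, these results make HALP a polynomial-time approximation algorithm. Their paper ends by raising the question of how tight its bounds are.

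We answer the worst-case form of this question for all polynomial-time algorithms, assuming $\mathrm{NP}\ne\mathrm{RP}$. We work with factored actions, bounded treewidth, Lipschitz terms, and bounded weights (Definition 1), and obtain three exact thresholds. First, $2/(1-\gamma)$ is optimal among algorithms that return a linear upper bound on the value function, as HALP does. Second, the optimal factor for estimating the value of a state is $2\gamma/[(1-\gamma)(2-\gamma)]$. This improves on HALP by less than 4, however long the horizon. Third, the optimal factor for the loss of a policy is $2\gamma/(1-\gamma)^2$. A controller that is given the best weights achieves $2\gamma/(1-\gamma)$, so having to find the weights costs a further full factor of the horizon.

The main contribution is the lower bounds (Section 5), which all come from one family of hybrid MDPs. The matching algorithms (Section 4) are known linear programming ideas, analyzed without loss in the constants, together with an averaging step. Proofs are collected in Appendix A. Throughout, bold letters denote vectors, $H=1/(1-\gamma)$ is the horizon, and $\mathbf 1[\cdot]$ is an indicator.

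## 2. Hybrid Factored MDPs

### 2.1 Model and Cost Networks

A *hybrid factored MDP* has state variables $\mathbf X$ and action variables $\mathbf A$. Each variable ranges over a finite set or over $[0,1]$. Given the current state and action, the next-state variables are independent, and each depends on a few parents. The reward $R=\sum_jR_j\ge0$ is a sum of local functions. We write $V^\pi$ for the expected discounted return of a policy $\pi$. The optimal value function satisfies
$$V^*(\mathbf x)=\sup_{\mathbf a}Q^*(\mathbf x,\mathbf a),\qquad Q^*(\mathbf x,\mathbf a)=R(\mathbf x,\mathbf a)+\gamma\,\mathrm E[V^*(\mathbf x')\mid\mathbf x,\mathbf a].$$

Let $f_0\equiv1,f_1,f_2,\dots$ be finitely many basis functions, with *backprojections* $g_i(\mathbf x,\mathbf a)=\mathrm E[f_i(\mathbf x')\mid\mathbf x,\mathbf a]$. A weight vector $\mathbf w$ defines
$$V^{\mathbf w}=\sum_iw_if_i,\qquad Q^{\mathbf w}=R+\gamma\sum_iw_ig_i.$$

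We call the functions $f_i$, $g_i$, and $R_j$ *terms*. The *cost network* is the graph on $\mathbf X\cup\mathbf A$ in which two variables are adjacent when they occur in a common term. As in Section 6.4.1 of Kveton et al. (2006), a basis function and its backprojection are separate terms.

**Definition 1.** An *instance of width $T$* consists of a hybrid factored MDP, a basis, a state relevance density $\psi$, and numbers $K,B\ge1$, such that:

1. The cost network has treewidth at most $T$, and finite domains are listed explicitly.
2. Every term is bounded by $K$ in absolute value and is $K$-Lipschitz in its continuous arguments, with respect to the max-norm.
3. Every term can be evaluated within $\xi$ in time polynomial in the input length and $1/\xi$.
4. The density $\psi$ and the transition model can be sampled.

The *error of the basis* is
$$\varepsilon=\min\{\|V^*-V^{\mathbf w}\|_\infty:\ w_0\in\mathbb R,\ |w_i|\le B\text{ for }i\ge1\}.$$

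The Lipschitz and weight bounds make explicit the conditions used in the grid analysis of Kveton et al. (2006, Section 6.2.2). Restricting the weights can only increase $\varepsilon$. Hence our lower bounds also apply to guarantees stated with unrestricted weights. Algorithms are not told $\varepsilon$.

### 2.2 Known Guarantees and Limitations

**Linear programming:** HALP minimizes $\mathrm E_\psi[V^{\mathbf w}]$ subject to $V^{\mathbf w}(\mathbf x)\ge Q^{\mathbf w}(\mathbf x,\mathbf a)$ for all $\mathbf x$ and $\mathbf a$. Its solution $\widetilde{\mathbf w}$ satisfies
$$V^{\widetilde{\mathbf w}}\ge V^*,\qquad\|V^*-V^{\widetilde{\mathbf w}}\|_{1,\psi}\le2H\varepsilon,\tag{1}$$
where $\|f\|_{1,\psi}=\mathrm E_\psi|f|$ (de Farias & Van Roy, 2003; Kveton et al., 2006). The expected loss of its greedy policy is at most $2H^2\varepsilon$, provided that $\psi$ is the discounted occupancy measure of that same policy. This condition is circular, and the selection of such weights is still being studied (Li, Cire, Diamant, & Sarhangian, 2026). The linear program itself can have large errors (Petrik & Zilberstein, 2009), but such examples do not constrain other algorithms.

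**Replanning:** The circularity can be avoided by solving new linear programs at every visited state (Lakshminarayanan, Bhatnagar, & Szepesvári, 2018). Shariff and Szepesvári (2020) read an action distribution from a dual solution. With enumerable actions and a given set of core states, they obtain value error $10\gamma H\varepsilon$ and policy loss $20\gamma H^2\varepsilon$. This is the closest earlier work to our algorithms.

The second factor of $H$ might seem removable. The greedy policy for the best weights loses at most $2\gamma H\varepsilon$ (Singh & Yee, 1994). In approximate value and policy iteration, nonstationary policies do remove a similar factor (Scherrer & Lesner, 2012).

**Lower bounds:** Planning with linear features can require exponentially many simulator queries (Du, Kakade, Wang, & Yang, 2020; Weisz, Amortila, & Szepesvári, 2021). These bounds do not apply when the model is part of the input. Kane, Liu, Lovett, and Mahajan (2022) proved that planning is hard even for $\varepsilon=0$, unless $\mathrm{NP}=\mathrm{RP}$. We borrow their idea of hiding a unique satisfying assignment in the weights, so that value reflects distance from this assignment. Their result places no restriction on treewidth. At bounded treewidth the case $\varepsilon=0$ is easy, and the question becomes how fast the error must grow with $\varepsilon$.

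## 3. Approximation Thresholds

We consider three tasks. Each takes an instance and a tolerance $\delta>0$, and the last two also take a state $\mathbf x$.

**Definition 2.**

- *Upper bounding with factor $\rho$:* return $\mathbf w$ such that $V^{\mathbf w}\ge V^*$ and $\|V^*-V^{\mathbf w}\|_{1,\psi}\le\rho\varepsilon+\delta$.
- *Evaluation with factors $(\rho_+,\rho_-)$:* return a number $\hat v$ such that $-\rho_-\varepsilon-\delta\le\hat v-V^*(\mathbf x)\le\rho_+\varepsilon+\delta$.
- *Control with factor $\rho$:* return a program for a policy $\pi$ such that $V^*(\mathbf x)-V^\pi(\mathbf x)\le\rho\varepsilon+\delta$. The policy may be randomized and history dependent. It must choose each action in polynomial time.

A task is *tractable* if a randomized algorithm solves it with probability at least $2/3$, in time polynomial in the input length, $K$, $B$, and $1/\delta$. Drawing a sample counts as one step.

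**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $T\ge1$, a rational $\gamma\in(0,1)$, and rational $\rho,\rho_+,\rho_-\ge0$. On instances of width $T$:*

*(a) upper bounding is tractable if and only if $\rho\ge\dfrac{2}{1-\gamma}$;*

*(b) evaluation is tractable if and only if $\rho_++(1-\gamma)\rho_-\ge\dfrac{2\gamma}{1-\gamma}$;*

*(c) control is tractable if and only if $\rho\ge\dfrac{2\gamma}{(1-\gamma)^2}$.*

The algorithms need no complexity assumption, and their running time is also polynomial in $H$. The lower bounds hold with $T=B=1$, uniform $\psi$, rewards in $[0,1]$, and constant $K$ and $\delta$.

Part (a) says that the guarantee (1) is optimal, including its constant. Little can be gained by dropping the requirement $V^{\mathbf w}\ge V^*$.

**Corollary 1.** *Under the assumptions of Theorem 1, let*
$$\rho^*=\frac{2\gamma}{(1-\gamma)(2-\gamma)}=\frac2{1-\gamma}-\frac4{2-\gamma}.$$
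*Estimating $V^*(\mathbf x)$ within $\rho\varepsilon+\delta$ is tractable if and only if $\rho\ge\rho^*$. For $\rho<\rho^*$, it is also intractable to find any $\mathbf w$ with $\|V^*-V^{\mathbf w}\|_{1,\psi}\le\rho\varepsilon+\delta$.*

**Example 1.** The experiments of Kveton et al. (2006) use $\gamma=0.95$, where HALP has factor 40. The optimal factor for estimating a value is about 36.19. It is 38 if the estimate may not be too low, and 760 if it may not be too high, in both cases up to $\delta$. The optimal factor for control is 760, although the greedy policy for the best weights has factor at most 38.

## 4. HALP with Lookahead

The algorithms for Theorem 1 optimize different objectives over a single discretized constraint space.

### 4.1 Discretized Constraints

Fix $\zeta>0$. Let $N$ be the number of terms, and set $\xi=\zeta/(NB)$. Divide every continuous domain into $\lceil2K/\xi\rceil$ equal cells. On each cell of the resulting grid, replace each term by a rational number within $\xi/2$ of its value at the center. Keep $f_0=g_0=1$ exact.

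Every term changes by at most $\xi$. Thus the resulting functions $\widehat V^{\mathbf w}$ and $\widehat Q^{\mathbf w}$ satisfy
$$\|\widehat V^{\mathbf w}-V^{\mathbf w}\|_\infty\le\zeta,\qquad\|\widehat Q^{\mathbf w}-Q^{\mathbf w}\|_\infty\le\zeta\tag{2}$$
whenever $|w_i|\le B$ for all $i\ge1$. Let $\mathcal W$ be the polyhedron of such weights for which
$$\widehat V^{\mathbf w}(\mathbf x)\ge\widehat Q^{\mathbf w}(\mathbf x,\mathbf a)+2\zeta\quad\text{at all cell centers }(\mathbf x,\mathbf a).$$
The shifting argument of de Farias and Van Roy (2003) gives the following.

**Proposition 1.** *Every $\mathbf w\in\mathcal W$ satisfies $V^{\mathbf w}\ge V^*$. Some $\overline{\mathbf w}\in\mathcal W$ satisfies $V^{\overline{\mathbf w}}\le V^*+(2\varepsilon+4\zeta)H$.*

### 4.2 Error Bounds

At a state $\mathbf x$, we replace the objective of HALP by a one-step lookahead:
$$\begin{aligned}\text{minimize}_{t,\mathbf w}\quad&t\\ \text{subject to:}\quad&t\ge\widehat Q^{\mathbf w}(\mathbf x,\mathbf a)+\zeta\quad\text{for all grid actions }\mathbf a,\\&\mathbf w\in\mathcal W.\end{aligned}\tag{3}$$
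Let $U(\mathbf x)$ be its optimal value. Following Shariff and Szepesvári (2020), we use the optimal dual multipliers of the first group of constraints as a policy $\pi(\cdot\mid\mathbf x)$. No state relevance density is needed.

**Proposition 2.** *For fixed $T$, both $U(\mathbf x)$ and a dual optimal distribution $\pi(\cdot\mid\mathbf x)$ can be computed in time polynomial in the input length, $K$, $B$, and $1/\zeta$. With $\Gamma=2\gamma H\varepsilon+4H\zeta$,*
$$V^*\le U\le V^*+\Gamma,\qquad V^*-H\Gamma\le V^\pi\le V^*.$$

So $U$ errs upward, while $V^\pi$ errs downward and can be estimated by simulation. Although the second bound is $H$ times weaker, mixing in a small amount of $V^\pi$ improves the worst case (Figure 1). The choice $\lambda=1/(H+1)$ attains $\rho^*$.

```
Inputs:
    an instance, a state x, a tolerance δ, a weight λ in [0, 1]
Algorithm:
    discretize the terms with ζ = δ / (6 H²)
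    solve (3) at x to obtain U(x)
    simulate π from x, solving (3) at every visited state
    let L be the average discounted return
Outputs:
    the estimate (1 − λ) U(x) + λ L
```

*Figure 1: Evaluation of a state by lookahead and simulation.*

## 5. Hard Instances

We construct an MDP in which the controller submits a labeling of a graph at every step. The state records this labeling, and the next reward measures its agreement with the next labeling. If an underlying formula is satisfiable, one labeling earns nearly 1 per step. Otherwise, all labelings earn nearly 0. The values therefore differ by about $\gamma H$.

The difficulty is to make the basis accurate in the satisfiable case. Moving a distance $D$ from the correct labeling can gain at most $D$ immediately. We arrange that it loses almost $D$ at the next step, whatever the controller does then. The net gain is at most about $(1-\gamma)D$, and $V^*$ is correspondingly close to a linear function. A loss of only $cD$, for a fixed $c<1$, would not give this cancellation.

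### 5.1 Stable Formulas

Let $h$ denote normalized Hamming distance, and let $\mathrm{viol}(\sigma)$ be the fraction of clauses violated by an assignment $\sigma$. For a constant $\alpha>0$, call a formula in conjunctive normal form:

- *stable* if it has a unique satisfying assignment $\sigma^*$ and $\mathrm{viol}(\sigma)\ge\alpha\,h(\sigma,\sigma^*)$ for all $\sigma$;
- *far* if $\mathrm{viol}(\sigma)\ge\alpha$ for all $\sigma$.

We use two published results. The first was stated as Hypothesis 1 by Friggstad, Khodamoradi, and Salavatipour (2019). Paradise proved it, with uniqueness supplied by the reduction of Valiant and Vazirani (1986).

**Theorem 2 (Paradise, 2020).** *There are constants $q$, $b$, and $\alpha>0$, and a randomized polynomial-time reduction from SAT, with the following properties. Its outputs have at most $q$ literals per clause and at most $b$ clauses per variable. Unsatisfiable inputs give far formulas. Satisfiable inputs give stable formulas with at least inverse polynomial probability.*

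Consequently, a randomized polynomial-time algorithm that distinguishes stable from far formulas implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

The second result concerns one-round games. Two players receive jointly distributed questions and answer without communicating. They win if a predicate of the questions and answers holds. The *value* of the game is their best winning probability. In the $k$-fold parallel repetition, the question pairs are independent, and each player sees all of its $k$ questions before answering.

**Theorem 3 (Rao, 2011; qualitative form of the concentration bound).** *For all $c,\tau,\eta>0$, the following holds for every sufficiently large $k$. If a game has at most $c$ answers per player and value $v$, then no strategy for its $k$-fold repetition wins at least $(v+\tau)k$ copies with probability greater than $\eta$.*

### 5.2 Labelings

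Take a formula from Theorem 2, and repeat literals so that every clause has exactly $q$ *positions*. For an integer $k$, form a bipartite multigraph as follows.

- A *clause vertex* is a $k$-tuple of clauses. Its label is a $k$-tuple of local assignments, each satisfying the corresponding clause.
- A *variable vertex* is a $k$-tuple of variables. Its label is a string of $k$ bits.
- Every $k$-tuple of positions gives an edge between its tuple of clauses and its tuple of variables.

The label of either endpoint of an edge gives one bit to each of the edge's $k$ positions, and so determines a string in $\{0,1\}^k$.

Replace each edge by two opposite arcs. For a labeling $\mathbf a$ of all vertices and an arc $r$, let $\mathrm{out}_r(\mathbf a)$ be the string determined by the tail, and $\mathrm{in}_r(\mathbf a)$ the string determined by the head. We write $\mathrm E_r$ for the uniform average over arcs.

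If the formula is stable, $\sigma^*$ induces a labeling $\mathbf a^*$ with $\mathrm{out}_r(\mathbf a^*)=\mathrm{in}_r(\mathbf a^*)$. Denote this string by $s_r^*$. For a metric $d$ on $\{0,1\}^k$, define
$$D(\mathbf a)=\mathrm E_r\,d(\mathrm{out}_r(\mathbf a),s_r^*)=\mathrm E_r\,d(\mathrm{in}_r(\mathbf a),s_r^*).\tag{4}$$
The two averages agree because arcs come in opposite pairs.

**Proposition 3.** *Let $\eta=1/M$ for an integer $M\ge2$. There are an integer $k$ and a metric $d$ on $\{0,1\}^k$, with rational values in $[0,1]$, that do not depend on the formula and satisfy, for all labelings $\mathbf a$ and $\mathbf a'$,*
$$\mathrm E_r\,d(\mathrm{out}_r(\mathbf a),\mathrm{in}_r(\mathbf a'))\ge\begin{cases}1-3\eta&\text{if the formula is far,}\\D(\mathbf a)-3\eta&\text{if the formula is stable.}\end{cases}$$

In the stable case, $\mathbf a^*$ is thus a nearly best response to *every* labeling. The metric grows roughly like the logarithm of Hamming distance. It turns the multiplicative constant lost in Theorem 2 into a small additive error.

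### 5.3 Transition and Reward Models

Fix $\eta$, $k$, and $d$ as in Proposition 3. For each $s\in\{0,1\}^k$, choose a continuous trapezoid $\Lambda_s:[0,1]\to[0,1]$ with rational breakpoints. It equals 1 on an interval $I_s$ of positive length. The supports of the trapezoids are disjoint and lie in $[0,\eta]$.

**State variables:** There is one continuous variable $X_r$ for each arc $r$. The density $\psi$ is uniform. We distinguish the state $\mathbf x^\circ=(1,\dots,1)$, where all trapezoids vanish.

**Action variables:** There is one discrete variable for each vertex, and its value is a label of that vertex. An action is therefore a labeling.

**Transition model:** If $\mathrm{out}_r(\mathbf a)=s$, then $X_r'\sim\mathrm{Beta}(\alpha_s,\beta_s)$. The parameters are positive integers, chosen so that $I_s$ has probability at least $1-\eta$. It suffices to place the mean in the interior of $I_s$ and take $\alpha_s+\beta_s$ large.

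**Reward model:** The reward is
$$R(\mathbf x,\mathbf a)=\mathrm E_r\sum_s\Lambda_s(x_r)\,\bigl[1-d(s,\mathrm{in}_r(\mathbf a))\bigr]\in[0,1].\tag{5}$$

**Basis functions:** We use $f_0\equiv1$ and $f_{r,s}(\mathbf x)=\Lambda_s(x_r)$, with $B=1$.

Each nonconstant basis function involves one state variable, and its backprojection involves one action variable. Each reward term joins $X_r$ to the head of $r$. Hence the cost network is a union of disjoint stars, and has treewidth one. For fixed $\eta$, the instance has polynomial size, while $K$, the action domains, and the beta parameters are bounded by constants.

**Proposition 4.** *For every $\gamma\in(0,1)$, this instance has the following properties.*

*(i) If the formula is far, then $V^*(\mathbf x^\circ)$ and $\mathrm E_\psi[V^*]$ are at most $4\eta H$. Moreover, $\varepsilon\le\frac12+2\eta H$, even if only $f_0$ is kept.*

*(ii) If the formula is stable, then $V^*\ge(1-\eta)\gamma H$ everywhere and $\sup V^*\ge(1-\eta)H$. Moreover, $\varepsilon\le\frac{1-\gamma}2+3\eta H$.*

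For small $\eta$, an evaluation algorithm may overestimate by about $\rho_+/2$ in the first case, and underestimate by about $\rho_-(1-\gamma)/2$ in the second. If these allowances add up to less than $\gamma H$, it distinguishes the two cases. This is the boundary in Theorem 1(b).

## 6. Conclusions

Assuming $\mathrm{NP}\ne\mathrm{RP}$, we have found the exact polynomial-time approximation factors for upper bounding, evaluation, and control on the instances of Definition 1. Each is attained using the constraints of HALP. Other solvers, including those that return nonstationary policies, cannot improve these worst-case factors.

Several questions remain. First, our hard instances have many action variables, and we do not determine the thresholds for a fixed number of actions. Second, their cost network is a forest, but their dynamics move information across a complicated graph. Better factors may be possible if the treewidth stays bounded when each $f_i$ and $g_i$ are merged into one term. Third, for linear approximations that need not be upper bounds, we locate the threshold only between $\rho^*$ and $2/(1-\gamma)$. Finally, we have not studied the refinements of (1) by nonconstant Lyapunov functions.

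## Appendix A. Proofs

**Proof of Proposition 1:** The discretized functions are constant on cells. By (2), every $\mathbf w\in\mathcal W$ therefore satisfies $V^{\mathbf w}(\mathbf x)\ge Q^{\mathbf w}(\mathbf x,\mathbf a)$ for all $\mathbf x$ and $\mathbf a$. Iterating the monotone Bellman operator gives $V^{\mathbf w}\ge V^*$.

Let $\mathbf w^*$ attain $\varepsilon$. Then
$$V^{\mathbf w^*}-Q^{\mathbf w^*}\ge V^*-Q^*-(1+\gamma)\varepsilon\ge-(1+\gamma)\varepsilon.$$
Obtain $\overline{\mathbf w}$ by adding $c=[(1+\gamma)\varepsilon+4\zeta]H$ to $w_0^*$. This raises the left side by $(1-\gamma)c$, so $V^{\overline{\mathbf w}}-Q^{\overline{\mathbf w}}\ge4\zeta$. By (2), $\overline{\mathbf w}\in\mathcal W$. Finally, $V^{\overline{\mathbf w}}-V^*\le\varepsilon+c=(2\varepsilon+4\zeta)H$. $\square$

**Proof of Proposition 2:** The program (3) is feasible by Proposition 1. Every feasible pair satisfies $t\ge Q^{\mathbf w}(\mathbf x,\mathbf a)\ge Q^*(\mathbf x,\mathbf a)$ for all actions, by (2) and Proposition 1. Hence $U\ge V^*$, and the optimum is finite.

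To separate either exponential family of constraints, we optimize a sum of discretized terms. Variable elimination does this exactly, and in polynomial time for fixed $T$. For a rational linear program whose constraints have polynomial encoding length and can be separated in polynomial time, the ellipsoid method finds an optimal primal solution and an optimal dual solution supported on polynomially many of the generated constraints (Grötschel, Lovász, & Schrijver, 1988, Chapter 6). We run it deterministically, so $\pi(\cdot\mid\mathbf x)$ depends only on the cell of $\mathbf x$.

The variable $t$ is free and appears only in the first group of constraints. Their multipliers therefore sum to one. Strong duality gives
$$U(\mathbf x)\le\mathrm E_{\mathbf a\sim\pi}\bigl[\widehat Q^{\mathbf w}(\mathbf x,\mathbf a)\bigr]+\zeta\qquad\text{for every }\mathbf w\in\mathcal W.$$
Substitute $\overline{\mathbf w}$, for which $Q^{\overline{\mathbf w}}\le Q^*+\gamma(2\varepsilon+4\zeta)H$. Using (2) and $4\gamma H+2\le4H$, we obtain
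$$V^*(\mathbf x)\le U(\mathbf x)\le\mathrm E_{\mathbf a\sim\pi}[Q^*(\mathbf x,\mathbf a)]+\Gamma\le V^*(\mathbf x)+\Gamma.$$
This proves the bound on $U$. It also shows that
$$V^*(\mathbf x)-V^\pi(\mathbf x)\le\Gamma+\gamma\,\mathrm E_\pi[V^*(\mathbf x')-V^\pi(\mathbf x')\mid\mathbf x].$$
Taking the supremum over $\mathbf x$ gives $V^*-V^\pi\le H\Gamma$. $\square$

**Proof of Proposition 3:** We first express stability as a game with real scores. We then show that its repetition rarely has a high score, and finally choose the metric. Set
$$C=\lceil q^2b/\alpha\rceil,\qquad\tau=\eta\,(C+1)^{-M}.$$

*Step 1: a scored game.* Draw a uniformly random position. The first player sees its clause and returns a satisfying local assignment. Let $y$ be the bit this assignment gives to the variable at the position. The second player sees that variable and returns a bit $z$.

If the formula is stable, let $Z$ indicate that $z$ disagrees with $\sigma^*$. If the formula is far, let $Z=1$. The score is
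$$S=Z-C\,\mathbf 1[y\ne z]\in\{-C,\dots,1\}.$$
It is a function of the two questions and the two answers.

We claim that $\mathrm E[S]\le0$ for every deterministic strategy. The second player's strategy is an assignment $\sigma$. Every clause violated by $\sigma$ has a position at which $y\ne z$, so
$$\Pr[y\ne z]\ge\mathrm{viol}(\sigma)/q.$$
In the far case this is at least $\alpha/q\ge1/C$, which proves the claim.

In the stable case, let there be $n$ variables and $m$ clauses. Uniqueness of $\sigma^*$ implies that every variable occurs, so $n\le qm$. Each variable occupies at most $qb$ positions. Hence
$$\mathrm E[Z]\le\frac{qb\cdot n\,h(\sigma,\sigma^*)}{qm}\le\frac{qb}{\alpha}\,\mathrm{viol}(\sigma)\le C\Pr[y\ne z].$$

*Step 2: concentration.* We show that there is a $k$, independent of the formula, such that every deterministic strategy for $k$ parallel copies satisfies
$$\Pr\Bigl[\frac1k\sum_{j=1}^kS_j>\tau\Bigr]\le\eta.\tag{6}$$

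Theorem 3 concerns predicates. We convert the score into a predicate using the inner product extractor (Chor & Goldreich, 1988). Choose a prime $p\ge C+1$ and an integer $\ell$ such that
$$2^{q+1}p^{1-\ell/2}\le\tau/(4p).$$
In an auxiliary game, the first player also receives a uniform $\mathbf u\in\mathbb F_p^\ell$, and the second an independent uniform $\mathbf v\in\mathbb F_p^\ell$. They win if $\langle\mathbf u,\mathbf v\rangle$, read as an integer in $\{0,\dots,p-1\}$, is less than $S+C$. Note that $0\le S+C\le p$.

For each nonzero $j\in\mathbb F_p$, the matrix with entries $\exp(2\pi\mathrm i\,j\langle\mathbf u,\mathbf v\rangle/p)$ has orthogonal rows and operator norm $p^{\ell/2}$. Fourier inversion therefore gives, for every rectangle $\mathcal R=\mathcal U\times\mathcal V$ and every $t\in\mathbb F_p$,
$$\Bigl|\Pr[(\mathbf u,\mathbf v)\in\mathcal R,\ \langle\mathbf u,\mathbf v\rangle=t]-\tfrac1p\Pr[(\mathbf u,\mathbf v)\in\mathcal R]\Bigr|\le p^{-\ell/2}.\tag{7}$$

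Fix a deterministic strategy for the auxiliary game. For each position, the answers split the pairs $(\mathbf u,\mathbf v)$ into at most $2^{q+1}$ rectangles, and $S$ is constant on each. By (7), the winning probability is at most $(\mathrm E[S]+C)/p+\tau/(4p)$. Conditioning on $(\mathbf u,\mathbf v)$ and applying Step 1 gives $\mathrm E[S]\le0$. Thus the auxiliary game has value at most $(C+\tau/4)/p$.

Now take a strategy for the repeated scored game. Use it in the repeated auxiliary game, ignoring the extra vectors. Condition on any $k$ positions whose average score exceeds $\tau$. The wins are then independent. By (7), applied to the full rectangle, their expected fraction is at least $(C+3\tau/4)/p$. If $k\ge8p^2/\tau^2$, Chebyshev's inequality shows that the fraction is at least $(C+\tau/2)/p$ with probability at least $1/2$.

This fraction exceeds the value of the auxiliary game by at least $\tau/(4p)$. Each player has at most $2^q$ answers. By Theorem 3, for a sufficiently large constant $k$, such an excess has probability at most $\eta/2$. This proves (6).

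*Step 3: the metric.* For $t\ge0$, let
$$\theta(t)=\frac1M\sum_{j=0}^{M-1}\min\{1,(C+1)^jt\},\qquad d(s,s')=\theta(h(s,s')).$$
The function $\theta$ is nondecreasing, subadditive, positive for $t>0$, and at most 1. Also $\theta(0)=0$ and $\theta(1)=1$. Hence $d$ is a metric with rational values in $[0,1]$. Telescoping and the choice of $\tau$ give
$$\theta((C+1)t)\le\theta(t)+\eta,\qquad\theta(\tau)\le\eta.$$
By subadditivity,
$$\theta((C+1)t+\tau)\le\theta(t)+2\eta.\tag{8}$$

A labeling of the clause vertices and a labeling of the variable vertices together form a strategy for the repeated game. Let $\mathbf y$ and $\mathbf z$ be the strings they give to a uniformly random edge.

Suppose that the formula is stable, and let $s^*$ be the correct string of this edge. By (6), with probability at least $1-\eta$,
$$h(\mathbf z,s^*)\le C\,h(\mathbf y,\mathbf z)+\tau.$$
On this event, the triangle inequality shows that both $h(\mathbf y,s^*)$ and $h(\mathbf z,s^*)$ are at most $(C+1)h(\mathbf y,\mathbf z)+\tau$. Apply (8) on the event, and $d\le1$ off it, to obtain
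$$\max\{\mathrm E\,d(\mathbf y,s^*),\ \mathrm E\,d(\mathbf z,s^*)\}\le\mathrm E\,d(\mathbf y,\mathbf z)+3\eta.\tag{9}$$

If the formula is far, (6) gives $1\le C\,h(\mathbf y,\mathbf z)+\tau$ with probability at least $1-\eta$. The same argument yields
$$1\le\mathrm E\,d(\mathbf y,\mathbf z)+3\eta.\tag{10}$$

For arcs leaving clause vertices, apply (9) or (10) with the clause labels of $\mathbf a$ and the variable labels of $\mathbf a'$. For the opposite arcs, use the variable labels of $\mathbf a$ and the clause labels of $\mathbf a'$. Averaging over the two directions proves the proposition. $\square$

**Proof of Proposition 4:** Define
$$J(\mathbf a)=\mathrm E[V^*(\mathbf x')\mid\mathbf a],\qquad R^+(\mathbf x)=\max_{\mathbf a}R(\mathbf x,\mathbf a).$$
The transition depends only on the action, so
$$V^*(\mathbf x)=\max_{\mathbf a}\,[R(\mathbf x,\mathbf a)+\gamma J(\mathbf a)].\tag{11}$$

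After action $\mathbf a$, let $\nu$ be the fraction of arcs with $x_r'\notin I_{\mathrm{out}_r(\mathbf a)}$. Then $\mathrm E[\nu]\le\eta$. By (5), simultaneously for all $\mathbf a'$,
$$\bigl|R(\mathbf x',\mathbf a')-1+\mathrm E_r\,d(\mathrm{out}_r(\mathbf a),\mathrm{in}_r(\mathbf a'))\bigr|\le\nu.\tag{12}$$
In particular, this bound holds when $\mathbf a'$ is chosen after observing $\mathbf x'$.

*(i)* Proposition 3 and (12) give $\mathrm E[R^+(\mathbf x')\mid\mathbf a]\le4\eta$. By (11), $\max J\le4\eta+\gamma\max J$, so $\max J\le4\eta H$. Therefore
$$0\le V^*(\mathbf x)\le R^+(\mathbf x)+4\gamma\eta H.$$
We have $R^+(\mathbf x^\circ)=0$. In addition, $R^+(\mathbf x)$ is at most the fraction of coordinates in $[0,\eta]$, so $\mathrm E_\psi[R^+]\le\eta$. Both value bounds follow, since $1+\gamma H=H$. Finally, $V^*$ takes values in $[0,1+4\eta H]$, and the midpoint of this interval approximates it within $\frac12+2\eta H$.

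*(ii)* Let $\Phi(\mathbf x)=R(\mathbf x,\mathbf a^*)$. By (5), $\Phi$ is a linear combination of the basis functions with weights in $[0,1]$.

By (12), the policy that always plays $\mathbf a^*$ earns at least $1-\eta$ in expectation at every step after the first. Hence
$$V^*(\mathbf x)\ge\Phi(\mathbf x)+(1-\eta)\gamma H.\tag{13}$$
Since $\Phi\ge0$ and $\max\Phi=1$, both value bounds follow.

For the opposite direction, fix any action $\mathbf a$. The triangle inequality, the bound $\sum_s\Lambda_s\le1$, and the second expression in (4) give
$$R(\mathbf x,\mathbf a)\le\Phi(\mathbf x)+D(\mathbf a).$$
Proposition 3 and (12) give $\mathrm E[R^+(\mathbf x')\mid\mathbf a]\le1-D(\mathbf a)+4\eta$. Since $V^*\le R^++\gamma H$, it follows that
$$J(\mathbf a)\le H-D(\mathbf a)+4\eta.$$
Substitute these two bounds in (11), and use $D(\mathbf a)\le1$:
$$V^*(\mathbf x)\le\Phi(\mathbf x)+\gamma H+(1-\gamma)+4\gamma\eta.\tag{14}$$

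By (13) and (14), $V^*-\Phi$ lies in an interval of length at most $1-\gamma+5\eta H$. Taking $w_0$ to be its midpoint gives $\varepsilon\le(1-\gamma)/2+3\eta H$. $\square$

**Proof of Theorem 1:** We begin with the algorithms, setting $\zeta=\delta/(6H^2)$.

*(a)* Estimate every $\mathrm E_\psi[f_i]$, $i\ge1$, within $\xi$. By Hoeffding's inequality, polynomially many samples suffice with probability at least $2/3$. The estimated HALP objective is then within $\zeta$ of the true objective throughout $\mathcal W$. Minimize it over $\mathcal W$ by the ellipsoid method. By Proposition 1, the solution satisfies $V^{\mathbf w}\ge V^*$ and
$$\|V^*-V^{\mathbf w}\|_{1,\psi}\le(2\varepsilon+4\zeta)H+2\zeta\le2H\varepsilon+\delta.$$

*(b)* Rewards lie in $[0,NK]$. Thus polynomially many trajectories of polynomial length give $|L-V^\pi(\mathbf x)|\le\zeta$ with probability at least $2/3$. By Proposition 2, the estimate $\hat v$ of Figure 1 then satisfies
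$$-\lambda\,2\gamma H^2\varepsilon-\delta\le\hat v-V^*(\mathbf x)\le(1-\lambda)\,2\gamma H\varepsilon+\delta.$$
Take $\lambda=\min\{1,\rho_-/(2\gamma H^2)\}$. Then $\lambda\,2\gamma H^2\le\rho_-$, and the hypothesis of (b) gives $(1-\lambda)\,2\gamma H\le\rho_+$.

*(c)* The policy of Proposition 2 loses at most $H\Gamma\le2\gamma H^2\varepsilon+\delta$.

For the lower bounds, we apply a hypothetical algorithm to the instance of Section 5.3 with $\delta=\eta$. Here $\eta$ is a small constant that depends only on $\gamma$ and the factors. Terms written $O(\eta)$ have constants that depend only on these same quantities.

These instances can be simulated on an ordinary randomized machine. A polynomial-time program reads polynomially many digits of each sample. The beta distribution functions are fixed polynomials with rational coefficients, so these digits can be generated with exponentially small statistical error.

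*(a)* Keep only the basis function $f_0$. If the formula is stable, the requirement $V^{\mathbf w}\ge V^*$ and Proposition 4 force $w_0\ge(1-\eta)H$. If it is far, then
$$w_0\le\mathrm E_\psi[V^*]+\rho\varepsilon+\delta\le\rho/2+O(\eta).$$
For $\rho<2H$ and small $\eta$, these ranges are disjoint.

*(b)* Evaluate the state $\mathbf x^\circ$. By Proposition 4,
$$\hat v\le\frac{\rho_+}2+O(\eta)\ \text{ if far},\qquad\hat v\ge\gamma H-\frac{(1-\gamma)\rho_-}2-O(\eta)\ \text{ if stable}.\tag{15}$$
For $\rho_++(1-\gamma)\rho_-<2\gamma H$ and small $\eta$, these ranges are disjoint.

*(c)* Simulate the returned policy from $\mathbf x^\circ$, and estimate its value within $\eta$ with probability at least $0.99$. This takes a constant number of trajectories of constant length. Since $V^\pi\le V^*$, the estimate obeys (15) with $\rho_+=0$ and $\rho_-=\rho$. The ranges are disjoint for $\rho<2\gamma H^2$ and small $\eta$.

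In each case we distinguish stable from far formulas with probability at least $0.65$, which repetition amplifies. By Theorem 2, this implies $\mathrm{NP}=\mathrm{RP}$. $\square$

**Proof of Corollary 1:** The first claim is Theorem 1(b) with $\rho_+=\rho_-=\rho$. For the second, a returned vector $\mathbf w$ gives the estimate $\hat v=\mathrm E_\psi[V^{\mathbf w}]$, which can be computed exactly on our instances. It is within $\rho\varepsilon+\delta$ of $\mathrm E_\psi[V^*]$. Proposition 4 gives the same bounds for $\mathrm E_\psi[V^*]$ as for $V^*(\mathbf x^\circ)$. Hence (15) holds with $\rho_+=\rho_-=\rho$, and its two ranges are disjoint when $\rho<\rho^*$ and $\eta$ is small. $\square$
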